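# A Direct Proof of the Slope Formula for Nonlinear Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger proved that the modulus of nonlinear metric subregularity of a set-valued mapping between complete metric spaces equals its uniform strict slope, provided the graph is locally closed. We give a short proof that uses no variational principle and no result on error bounds. It rests on one inequality, which defines an inexact proximal sequence. Summing the inequality shows that the sequence converges, and passing to the limit in it bounds the slope. The same argument gives the underlying theorem on error bounds for functions of two variables.

**Keywords:** error bounds · slope · metric subregularity · proximal iteration

**Mathematics Subject Classification:** 49J52 · 49J53 · 47H04

## 1 Introduction

*Metric subregularity* bounds the distance from a point $x$ to the solution set of an inclusion $\bar y\in F(x)$ by a multiple of the residual; see [1]. In its nonlinear versions, the residual is measured by a more general function $g$, for instance a power of the distance to $\bar y$. Since the work of Ioffe [2] and Azé and Corvellec [3], such estimates have commonly been studied through slopes.

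The main theorem of Kruger [4, Theorem 4.1] identifies the modulus of metric $g$-subregularity with the *uniform strict $g$-slope*. It is deduced there from an error bound theorem, [4, Theorem 3.1]. That theorem is quoted from [5, Theorem 4.1], where it is obtained from the Ekeland variational principle [6].

The shortest treatments of this kind of result that we know are those of Ioffe [7, Lemma 7.1] and of Cuong and Kruger [8, Proposition 3.1 and Corollary 3.5]. Both invoke the Ekeland principle, as does the recent article [9]. The principle carries the difficulty: statements of this type are known to be equivalent to it [10]. Moreover, [7, 8] deal with one fixed metric and a function that is lower semicontinuous on the whole space. In [4], the metric varies and semicontinuity is only local, while the slope involves all points of the space. A complete proof along these lines therefore has to establish the Ekeland principle, apply it on a suitable closed subset, and extend the resulting inequality to the points outside that subset.

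We replace these three steps with a single iteration on the whole space. The closest earlier argument is the proof of the Ekeland principle by Khanh, Kruger and Thao [11, Theorem 2.13]. They repeatedly take an approximate minimizer of the function plus a multiple of the distance to the current point, with tolerance equal to half of the current optimality gap. They then prove that the gaps decay and apply an induction lemma. We take the same step but fix summable tolerances in advance, so that nothing has to be proved about gaps. This device is borrowed from proximal point methods [12]; proximal steps with general costs of moving are studied in [13]. The function values may now increase along the sequence. This does no harm, because a failure of subregularity is a strict inequality and leaves room for the errors.

Section 2 fixes the notation. Section 3 contains the argument and the error bound theorem. Sections 4 and 5 read off the theorems on metric $g$-subregularity and $\varphi$-subregularity. Results of [4] are numbered as in its arXiv version.

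## 2 Preliminaries

Throughout, $X$ and $Y$ are metric spaces, $(\bar x,\bar y)\in X\times Y$ is fixed, and $B_\delta(\cdot)$ denotes a closed ball. For $\rho>0$, put
$$
d_\rho((x,y),(u,v)):=\max\{d(x,u),\rho\, d(y,v)\}.
$$
This metric induces the product topology, and it is complete when $X$ and $Y$ are.

For $F:X\rightrightarrows Y$, we write $\operatorname{gph}F:=\{(x,y)\mid y\in F(x)\}$ and $F^{-1}(y):=\{x\mid y\in F(x)\}$. A set is *locally closed* near a point if its intersection with some closed neighbourhood of the point is closed. We write $\alpha_+:=\max\{\alpha,0\}$. Infima over the empty set and quotients with zero denominator are taken to be $+\infty$.

## 3 Error Bounds and Slopes

Let $f:X\times Y\to\mathbb R\cup\{+\infty\}$ satisfy $f(\bar x,\bar y)=0$ and the two conditions of [4]:

- (P1) $f(x,y)>0$ whenever $y\ne\bar y$;
- (P2) $\displaystyle\liminf_{f(x,y)\downarrow0}f(x,y)/d(y,\bar y)>0$.

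Put $S:=\{x\mid f(x,\bar y)\le0\}$, so that $\bar x\in S$. The *error bound modulus*, the *nonlocal $\rho$-slope* at a point $z$ with $0<f(z)<\infty$, and the *uniform strict outer slope* are, respectively,
$$
\operatorname{Er}f(\bar x,\bar y):=\liminf_{x\to\bar x,\ f(x,y)>0}\frac{f(x,y)}{d(x,S)},
\qquad
|\nabla f|^\diamond_\rho(z):=\sup_{w\ne z}\frac{[f(z)-f_+(w)]_+}{d_\rho(w,z)},
$$
$$
\overline{|\nabla f|}{}^\diamond(\bar x,\bar y):=\lim_{\rho\downarrow0}\ \inf_{d(x,\bar x)<\rho,\ 0<f(x,y)<\rho}|\nabla f|^\diamond_\rho(x,y).
\tag{1}
$$

None of these objects changes when $f$ is replaced by $f_+$, so **we assume from now on that $f\ge0$**. By (P1) and (P2), there is a $c\in(0,1]$ such that $f(x,y)\ge c\,d(y,\bar y)$ whenever $f(x,y)<c$. Hence
$$
f(x,y)\ge c\min\{d(y,\bar y),1\}\quad\text{for all }(x,y)\in X\times Y.
\tag{2}
$$
In particular, $f(x,y)>0$ if $x\notin S$.

The next proposition contains all the work. Part (i) is the usual comparison with points of the solution set, as in [5, 8].

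**Proposition 3.1.** *Let $\rho>0$.*

*(i) If $0<f(x,y)<\infty$ and $d(y,\bar y)\le1$, then*
$$
|\nabla f|^\diamond_\rho(x,y)\ge\min\left\{\frac{f(x,y)}{d(x,S)},\frac c\rho\right\}.
$$

*(ii) Suppose that $X$ and $Y$ are complete, $f$ is lower semicontinuous near $(\bar x,\bar y)$, and $\operatorname{Er}f(\bar x,\bar y)<\gamma<\infty$. Then there is a point $z=(x,y)$ such that*
$$
x\notin S,\qquad d(x,\bar x)<\rho,\qquad d(y,\bar y)<\rho,\qquad f(z)<\rho,\qquad |\nabla f|^\diamond_\rho(z)\le\gamma.
$$

*Proof.* (i) For $u\in S$, take $w=(u,\bar y)$ in the definition of the slope. By (2),
$$
|\nabla f|^\diamond_\rho(x,y)\ge\frac{f(x,y)}{\max\{d(x,u),\rho\,d(y,\bar y)\}}\ge\min\left\{\frac{f(x,y)}{d(x,u)},\frac c\rho\right\}.
$$
Now take the supremum over $u\in S$.

(ii) Fix a positive $\delta<\min\{\rho,1\}$ such that $f$ is lower semicontinuous at every point of $B_\delta(\bar x)\times B_\delta(\bar y)$. Since $\operatorname{Er}f(\bar x,\bar y)<\gamma$, there are a point $z_0=(x_0,y_0)$ and a number $a$ with
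$$
f(z_0)<a<\gamma\,d(x_0,S),\qquad d(x_0,\bar x)<\min\{\delta/2,\ c\delta/\gamma\}.
$$
As $\bar x\in S$, we have $d(x_0,S)<\delta/2$ and $a<c\delta$.

Choose numbers $\varepsilon_k>0$ with $\sum_{k\ge0}\varepsilon_k=a-f(z_0)$. Given $z_k$, let $z_{k+1}=(x_{k+1},y_{k+1})$ minimize the nonnegative function $f+\gamma d_\rho(\cdot,z_k)$ up to $\varepsilon_k$:
$$
f(z_{k+1})+\gamma d_\rho(z_{k+1},z_k)\le f(w)+\gamma d_\rho(w,z_k)+\varepsilon_k\quad\text{for all }w\in X\times Y.
\tag{3}
$$

*Put $w=z_k$ in (3) and sum.* This gives
$$
f(z_n)+\gamma\sum_{k<n}d_\rho(z_{k+1},z_k)\le a\quad\text{for all }n.
$$
Thus $(z_n)$ is a Cauchy sequence, and its limit $z=(x,y)$ satisfies $d(x,x_0)\le a/\gamma<d(x_0,S)<\delta/2$. Hence $x\notin S$ and $d(x,\bar x)<\delta$. Since $f(z_n)\le a<c\delta$, inequality (2) gives $d(y_n,\bar y)<\delta$, and so $d(y,\bar y)\le\delta$. Therefore $f$ is lower semicontinuous at $z$, and $f(z)\le a<\rho$.

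*Fix $w$ in (3) and let $k\to\infty$.* This gives $f(z)\le f(w)+\gamma d_\rho(w,z)$ for every $w$, that is, $|\nabla f|^\diamond_\rho(z)\le\gamma$. ∎

**Theorem 3.1** ([5, Theorem 4.1], [4, Theorem 3.1]).

*(i) $\operatorname{Er}f(\bar x,\bar y)\le\overline{|\nabla f|}{}^\diamond(\bar x,\bar y)$.*

*(ii) Equality holds if $X$ and $Y$ are complete and $f_+$ is lower semicontinuous near $(\bar x,\bar y)$.*

*Proof.* (i) For $\rho\le c$, all points in (1) satisfy $d(y,\bar y)<1$ by (2). By Proposition 3.1(i), the infimum in (1) is at least
$$
\min\left\{\inf_{d(x,\bar x)<\rho,\ f(x,y)>0}\frac{f(x,y)}{d(x,S)},\ \frac c\rho\right\},
\tag{4}
$$
which tends to $\operatorname{Er}f(\bar x,\bar y)$ as $\rho\downarrow0$.

(ii) By Proposition 3.1(ii), the infimum in (1) is at most $\gamma$ for every $\rho>0$ and every $\gamma>\operatorname{Er}f(\bar x,\bar y)$. ∎

**Remark 3.1.** The two uses of (3) amount to a non-strict Ekeland estimate with an error term, proved on the spot. No partial order, nested sets or optimality gaps are involved. No restriction to a closed subset is needed either: (3) holds for all $w$ from the outset, and semicontinuity is used only at the single point $z$.

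**Remark 3.2.** The proof also covers the admissible metrics of [4, Remark 3.2], that is, any metric lying between $d_\rho$ and $d(x,u)+\rho\,d(y,v)$. Enlarging the metric decreases the slope, so Proposition 3.1(ii) persists. The bound in Proposition 3.1(i) becomes $\big(d(x,S)/f(x,y)+\rho/c\big)^{-1}$, which leads to the same limit as (4).

## 4 Nonlinear Metric Subregularity

### 4.1 Definitions

Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. Let $g:Y\to\mathbb R_+$ be lower semicontinuous near $\bar y$ and satisfy
$$
g(\bar y)=0,\qquad g(y)>0\ \text{ for }y\ne\bar y,\qquad \liminf_{g(y)\downarrow0}\frac{g(y)}{d(y,\bar y)}>0.
$$
In [4], $g$ is also required to be continuous at $\bar y$ and locally Lipschitz elsewhere. We do not need this.

The mapping $F$ is *metrically $g$-subregular* at $(\bar x,\bar y)$ with constant $\tau>0$ if $\tau\,d(x,F^{-1}(\bar y))\le g(y)$ for all $x$ near $\bar x$ and all $y\in F(x)$. The supremum of such $\tau$ (zero if there are none) is the modulus
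$$
{}^sr_g[F](\bar x,\bar y):=\liminf_{\substack{x\to\bar x\\ x\notin F^{-1}(\bar y),\ y\in F(x)}}\frac{g(y)}{d(x,F^{-1}(\bar y))}.
$$
Put
$$
T_\rho:=\{(x,y)\in\operatorname{gph}F\mid x\notin F^{-1}(\bar y),\ d(x,\bar x)<\rho,\ d(y,\bar y)<\rho\}.
$$
The *nonlocal $(g,\rho)$-slope* and the *uniform strict $g$-slope* are
$$
|\nabla F|^\diamond_{g,\rho}(x,y):=\sup_{\substack{(u,v)\in\operatorname{gph}F\\(u,v)\ne(x,y)}}\frac{[g(y)-g(v)]_+}{d_\rho((u,v),(x,y))},
\qquad
\overline{|\nabla F|}{}^\diamond_g(\bar x,\bar y):=\lim_{\rho\downarrow0}\ \inf_{T_\rho}|\nabla F|^\diamond_{g,\rho}.
\tag{5}
$$

### 4.2 Criteria of metric $g$-subregularity

We can now prove the main theorem.

**Theorem 4.1** ([4, Theorem 4.1]).

*(i) ${}^sr_g[F](\bar x,\bar y)\le\overline{|\nabla F|}{}^\diamond_g(\bar x,\bar y)$.*

*(ii) Equality holds if $X$ and $Y$ are complete and $\operatorname{gph}F$ is locally closed near $(\bar x,\bar y)$.*

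*Proof.* Let $f(x,y):=g(y)$ on $\operatorname{gph}F$ and $f:=+\infty$ elsewhere. Then (P1) and (P2) hold, $S=F^{-1}(\bar y)$, and $|\nabla f|^\diamond_\rho=|\nabla F|^\diamond_{g,\rho}$ on $T_\rho$. Also $\operatorname{Er}f(\bar x,\bar y)={}^sr_g[F](\bar x,\bar y)$, because the quotient defining $\operatorname{Er}f$ is $+\infty$ when $x\in S$ or $y\notin F(x)$.

(i) For $\rho\le1$, Proposition 3.1(i) bounds the infimum in (5) from below by (4). Let $\rho\downarrow0$.

(ii) The function $f$ is lower semicontinuous near $(\bar x,\bar y)$. For every $\rho>0$ and every $\gamma>{}^sr_g[F](\bar x,\bar y)$, Proposition 3.1(ii) gives a point of $T_\rho$ at which the slope is at most $\gamma$. ∎

The local primal criteria of [4] follow at once. Define $|\nabla F|_{g,\rho}(x,y)$ by replacing the supremum in (5) with the upper limit as $(u,v)\to(x,y)$, taken to be $0$ at isolated points of the graph.

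**Corollary 4.1.** *Under the assumptions of Theorem 4.1(ii),*
$$
{}^sr_g[F](\bar x,\bar y)\ge\lim_{\rho\downarrow0}\ \inf_{(x,y)\in T_\rho}\max\left\{|\nabla F|_{g,\rho}(x,y),\ \frac{g(y)}{d(x,\bar x)}\right\}.
$$

*Proof.* Let $\gamma>{}^sr_g[F](\bar x,\bar y)$ and $\rho<\min\{1,c/\gamma\}$. Take $(x,y)\in T_\rho$ with $|\nabla F|^\diamond_{g,\rho}(x,y)\le\gamma$. Then $|\nabla F|_{g,\rho}(x,y)\le\gamma$, and comparison with $(\bar x,\bar y)$ gives
$$
g(y)\le\gamma\max\{d(x,\bar x),\rho\,d(y,\bar y)\}.
$$
Since $y\ne\bar y$, inequality (2) yields $g(y)>\gamma\rho\,d(y,\bar y)$. Hence $g(y)\le\gamma\,d(x,\bar x)$. ∎

The coderivative criteria in [4] combine Theorem 4.1 with separate comparisons between primal and dual slopes, which we do not reprove. The next example shows that one of these criteria, [4, Corollary 4.2(e)], fails as stated when $g$ is nonsmooth. The example has no bearing on the proofs above.

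**Example 4.1.** With the Fréchet coderivative $D^*F$, the Fréchet subdifferential $\partial g$ and the dual unit ball $\mathbb B^*$, the criterion asserts subregularity when
$$
\lim_{\rho\downarrow0}\ \inf_{(x,y)\in T_\rho}\ \liminf_{y'\to y}\ \inf\{\|x^*\|\mid x^*\in D^*F(x,y)(\partial g(y')+\rho\mathbb B^*)\}>0.
\tag{6}
$$
Let $X=\mathbb R$, let $Y=\mathbb R^2$ with the maximum norm, and let $g=\|\cdot\|$ and $(\bar x,\bar y)=(0,0)$. For $t=2^{-k}$, $k\ge1$, and $|s|\le t^2/3$, put
$$
F(t+s):=\{(t^2+2s-|s|,\ t^2-2s-|s|)\}.
$$
Put $F(0):=\{0\}$, and let $F$ be empty elsewhere. The graph is closed, $F^{-1}(0)=\{0\}$, and $d(0,F(t))/t=t\to0$. So ${}^sr_g[F](0,0)=0$.

Let $\rho<1/3$, $x=t+s$, $y\in F(x)$, and $x^*\in D^*F(x,y)(\alpha,\beta)$, where $(\alpha,\beta)\in\partial g(y')+\rho\mathbb B^*$ and $y'$ is close to $y$. If the graph contains a segment leaving $(x,y)$ in the direction $(u,v_1,v_2)$, then $x^*u\le\alpha v_1+\beta v_2$.

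- If $s>0$, then $\partial g(y')=\{(1,0)\}$, and the direction $(-1,-1,3)$ gives $x^*\ge\alpha-3\beta\ge1-3\rho$. The case $s<0$ is symmetric.
- If $s=0$, then $\alpha+\beta\ge1-\rho>0$. The directions $(1,1,-3)$ and $(-1,-3,1)$ give $\alpha+\beta\le0$, so no such $x^*$ exists.

Thus the left-hand side of (6) is at least $1$, although $F$ is not subregular.

## 5 Metric $\varphi$-subregularity

Let $\varphi:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\liminf_{t\downarrow0}\varphi(t)/t>0$. This includes all functions admitted in [4, Section 5], in particular the Hölder case $\varphi(t)=t^q$ with $0<q\le1$. With the convention $\varphi(+\infty)=+\infty$, put
$$
{}^sr_\varphi[F](\bar x,\bar y):=\liminf_{x\to\bar x,\ x\notin F^{-1}(\bar y)}\frac{\varphi(d(\bar y,F(x)))}{d(x,F^{-1}(\bar y))}.
$$
The *uniform strict $\varphi$-slope* $\overline{|\nabla F|}{}^\diamond_\varphi(\bar x,\bar y)$ is given by (5) with $g=\varphi(d(\cdot,\bar y))$. The positive part in (5) is omitted in [4] for this case. That changes nothing on $T_\rho$, since $(u,v)=(\bar x,\bar y)$ already gives a positive quotient.

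**Theorem 5.1** ([4, Theorem 5.1]).

*(i) ${}^sr_\varphi[F](\bar x,\bar y)\le\overline{|\nabla F|}{}^\diamond_\varphi(\bar x,\bar y)$.*

*(ii) Equality holds if $X$ and $Y$ are complete and $\operatorname{gph}F$ is locally closed near $(\bar x,\bar y)$.*

*Proof.* There are $\alpha>0$ and $t_0\in(0,1]$ with $\varphi(t)\ge\alpha t$ on $[0,t_0]$. By monotonicity, $\varphi(t)\ge\alpha t_0\min\{t,1\}$ for all $t\ge0$. So $g=\varphi(d(\cdot,\bar y))$ satisfies the assumptions of Section 4.1. Continuity and monotonicity give $\inf_{y\in F(x)}g(y)=\varphi(d(\bar y,F(x)))$, whence ${}^sr_\varphi[F](\bar x,\bar y)={}^sr_g[F](\bar x,\bar y)$. Apply Theorem 4.1. ∎

## 6 Conclusions

All three theorems of [4] follow, with their exact constants, from Proposition 3.1. Its nontrivial part consists of inequality (3), used once with $w=z_k$ and once with $w$ fixed. The only fact about complete spaces that enters is that a sequence with summable steps converges.
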